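\documentclass[oneside,english,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\con}[1]{\overset{#1}{\frown}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Wigner Chaos Modulo Four and the Fourth Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a Fourth Moment Theorem can hold on a sum of infinitely many orders of chaos, and we show that in free probability it can. Consider selfadjoint elements of variance $1$ whose Wigner chaos expansions contain only orders $1$ mod $4$, or only orders $3$ mod $4$. If their fourth moments tend to $2$, then they converge in distribution to the semicircle law. We assume no bound on the degree, no uniform decay of the kernels, and no freeness between the components. The contractions of the kernels need not tend to zero, and no further order can be added to either class. For a general residue class $m$ mod $N$, the conclusion holds if $N\nmid 2m$ and the chaos expansions have uniformly small tails, and it fails if $N\mid 2m$. The main tools are a rotation identity for fourth moments and, modulo $4$, a sixth moment inequality that permits truncation within a residue class. For every $0<|q|<1$, the analog of the theorem modulo $4$ in $q$-Wigner chaos, with mirror symmetric kernels and the mixed $Q$-Gaussian limit of Kemp and Miyagawa, is false.
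\end{abstract}

\maketitle

\section{Introduction}

Every square integrable functional of Brownian motion is an orthogonal sum of multiple Wiener--It\^o integrals. Nualart and Peccati \cite{NP} discovered that, among normalized integrals of one fixed order, the fourth moment alone detects convergence to the Gaussian law. No such principle can hold on the whole Wiener space, where every distribution occurs. How much of the space can carry it?

We study this question for free Brownian motion, whose stochastic calculus was developed by Biane and Speicher \cite{BS}. Let $(\Gamma,\tau)$ be the tracial von Neumann algebra it generates, and write $L^p=L^p(\Gamma,\tau)$. Each $Z\in L^2$ has a unique \textbf{Wigner chaos expansion} $Z=\sum_{n\ge0}I(f_n)$ with $f_n\in L^2(\mathbb{R}_+^n)$, and $Z$ is selfadjoint exactly when all the kernels $f_n$ are mirror symmetric. (Section \ref{s:prelim} recalls the notation, including the contractions $\con{p}$.) For one order of chaos, the free Fourth Moment Theorem reads as follows.

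\begin{thm}[Kemp, Nourdin, Peccati, Speicher, \cite{KNPS}]\label{t:KNPS}
Fix $n\ge1$, and let $f_k\in L^2(\mathbb{R}_+^n)$ be mirror symmetric with $\|f_k\|_2\to1$. Then $I(f_k)$ converges in distribution to the standard semicircle law if and only if $\tau[I(f_k)^4]\to2$, and if and only if $f_k\con{p}f_k\to0$ for $0<p<n$.
\end{thm}

A multivariate version is due to Nourdin, Peccati and Speicher \cite{NPS}, and a $q$-deformed version to Deya, Noreddine and Nourdin \cite{DNN}. Bourguin and Campese \cite{BC} and C\'ebron \cite{Ce} proved quantitative bounds, with constants that grow with $n$.

Sums of different orders were considered only recently. Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} proved the classical theorem for two orders of opposite parity. Kemp and Miyagawa then treated the noncommutative case.

\begin{thm}[Kemp, Miyagawa, \cite{KM}]\label{t:KM}
Fix orders $m,n\ge1$, one even and one odd. Let $Z_k=I(f_k)+I(g_k)$, where $f_k,g_k$ are mirror symmetric kernels of these orders and $\|Z_k\|_2\to1$. Then $Z_k$ converges in distribution to the standard semicircle law if and only if $\tau[Z_k^4]\to2$, and if and only if the nontrivial self-contractions of $f_k$ and of $g_k$ tend to $0$.
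\end{thm}

They also obtained a version for $0\le q<1$ and fully symmetric kernels, in which the limit is a mixed $Q$-Gaussian variable. Chen and Li \cite{CL} have since given Wasserstein bounds in the setting of Theorem \ref{t:KM}, again with constants depending on the orders. For infinite expansions, the closest result we know is classical.

\begin{thm}[Basse-O'Connor, Kramer-Bang, Svendsen, {\cite[Theorem 1.3]{BKS}}]\label{t:BKS}
Let $X_k=\sum_{n\ge1}F_{k,n}$ be Wiener chaos expansions, convergent in $L^4$, with $\mathbb{E}[X_k^2]=1$. Suppose that for each $k$ the components $F_{k,n}$ are independent, and that $\sup_k\sum_n n^2\,\mathbb{E}[F_{k,n}^2]<\infty$. If $\mathbb{E}[X_k^4]\to3$, then $X_k$ converges in distribution to the standard Gaussian law.
\end{thm}

Here independence removes the interaction between different orders, and the second hypothesis reduces the problem to finitely many of them. We ask instead whether some \emph{infinite} set of orders carries a Fourth Moment Theorem with no hypothesis other than the location of the expansion. Such a set contains infinitely many orders of equal parity, so the cancellation behind Theorem \ref{t:KM} is not available. Moreover, no moment beyond the fourth need be finite, so the method of moments is not available either.

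\subsection{Main Results}

Let $J_n$ be the orthogonal projection of $L^2$ onto the $n$th chaos. Given a modulus $N$, set
\[
\Pi_j=\sum_{n\equiv j\ (\mathrm{mod}\ N)}J_n ,
\]
and say that $Z\in L^2$ has \textbf{class $j$} if $\Pi_jZ=Z$. Throughout, convergence in distribution means weak convergence of spectral measures. Our main theorem answers the question affirmatively.

\begin{thm}\label{t:main}
Let $N=4$ and $m\in\{1,3\}$. Let $Z_k\in L^4$ be selfadjoint of class $m$, with $\|Z_k\|_2\to1$. The following conditions are equivalent.
\begin{enumerate}
\item $\tau[Z_k^4]\to2$.
\item $Z_k^2-\Pi_{2m}(Z_k^2)\to1$ in $L^2$.
\item $Z_k$ converges in distribution to the standard semicircle law, and $x^4$ is uniformly integrable with respect to the laws of the $Z_k$.
\end{enumerate}
\end{thm}

The substance of the theorem is that (1) implies convergence in distribution. The two classes are the eigenspaces for $\pm i$ of the unitary $\sum_n i^nJ_n$, the free counterpart of the Fourier--Wiener transform. For a finite expansion, the left side of (2) is the sum of all $I(f_n\con{p}f_{n'})$ with $p$ \emph{odd}. It is only this sum that becomes scalar. In contrast with Theorems \ref{t:KNPS} and \ref{t:KM}, the individual self-contractions need not tend to zero (Example \ref{e:contr}).

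The result is stable under perturbations that are small only in $L^2$. It also yields an inequality valid on the whole Wigner space.

\begin{thm}\label{t:stable}
Let $N=4$ and $m\in\{1,3\}$. Every selfadjoint $Z\in L^4$ with $\|Z\|_2=1$ satisfies
\begin{equation}\label{e:13}
\tau[Z^4]\ \ge\ 2-13\,\|Z-\Pi_mZ\|_2 .
\end{equation}
Moreover, in Theorem \ref{t:main}, \textup{(1)} still implies \textup{(3)} if the class assumption is weakened to $\|Z_k-\Pi_mZ_k\|_2\to0$.
\end{thm}

\begin{cor}\label{c:laws}
Let $\mu$ be a probability measure of variance $1$. Suppose $\mu$ is a limit, in quadratic Wasserstein distance, of laws of selfadjoint elements of $L^2$ of class $1$ mod $4$, or of class $3$ mod $4$. Then $\int x^4\,d\mu\ge2$, with equality only for the standard semicircle law.
\end{cor}

For other moduli we have a complete answer under a tail condition. Call a sequence $(Z_k)$ \textbf{chaos-tight} if $\sup_k\sum_{n>D}\|J_nZ_k\|_2^2\to0$ as $D\to\infty$. This is weaker than the analog of the decay hypothesis in Theorem \ref{t:BKS}.

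\begin{thm}\label{t:general}
Let $m,N\ge1$.
\begin{enumerate}
\item[(a)] Suppose $N\nmid2m$. Then $\tau[Z^4]\ge2\tau[Z^2]^2$ for every selfadjoint $Z\in L^4$ of class $m$ mod $N$. For chaos-tight sequences of such elements with $\|Z_k\|_2\to1$, conditions \textup{(1)--(3)} of Theorem \ref{t:main} are equivalent.
\item[(b)] Let $a,b,c\ge1$ be integers, not necessarily distinct. There are selfadjoint $Z_k$, with all orders in $\{a,b,c,a+b+c\}$, such that $\|Z_k\|_2\to1$ and $\tau[Z_k^4]\to2$, but $Z_k$ converges in distribution to a law that is not semicircular.
\end{enumerate}
\end{thm}

If $N\mid2m$, then the class of $m$ contains $3m$, so (b) shows that the condition in (a) is necessary. Part (b) also shows that the two sets of orders in Theorem \ref{t:main} are \emph{maximal}. Indeed, suppose an order $n\ge1$ with $n\not\equiv m \pmod 4$ is added. Either $n$ is even and $m+n+n\equiv m$, or $n\equiv-m$ and $m+m+n\equiv m$.

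Finally, we turn to $q$-Wigner chaos. For a selfadjoint finite sum $Z=\sum_{n\ge1}I_q(f_n)$, let $Z^\sharp$ be the mixed $Q$-Gaussian variable with $Q=(q^{nn'})_{n,n'}$ and vector $(\|I_q(f_n)\|_2)_n$; see Section \ref{s:qprelim}. The $q$-theorem of \cite{KM} says, in its setting, that if the fourth moments of $Z_k$ and $Z_k^\sharp$ agree in the limit, then so do their laws. For $q=0$ the variable $Z^\sharp$ is semicircular, so Theorem \ref{t:main} is a statement of the same form. It does not survive any deformation.

\begin{thm}\label{t:q}
Let $0<|q|<1$. There are finite sums $Z_k$ of $q$-Wigner integrals, with mirror symmetric kernels of orders $1$ mod $4$ and with degrees tending to infinity, that have the following property. Both $Z_k$ and $Z_k^\sharp$ converge in moments to symmetric, compactly supported laws of variance $1$. These two laws have the same fourth moment and different sixth moments.
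\end{thm}

The starting point of the proofs is that a noncrossing pairing of four kernels can be read along either of its two diagonals (Lemma \ref{l:rot}). One instance of this symmetry appears in the proof of \cite[Lemma 3.1]{KM}. Within a residue class, it shows that condition (1) makes multiplication by $Z_k$ look like $V+V^*$ for an isometry $V$, as long as it acts on elements whose class components are bounded in $L^4$.

The difficulty is to iterate this. The projections $\Pi_j$ modulo $4$ are unbounded on $L^4$: if $s$ is a standard semicircular element of the first chaos and $U_n$ are the monic Chebyshev polynomials of the second kind, then $\|U_{n+2}(s)-U_n(s)\|_\infty\le2$, whereas $\|U_n(s)\|_4^4=n+1$. Spectral truncation, for its part, does not preserve classes. We truncate by means of a variational problem inside the class, which we control with a sixth moment inequality (Lemma \ref{l:six}).

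\begin{rem}
\begin{enumerate}
\item Uniform integrability cannot be omitted from condition (3). If $s,s'$ are free standard semicircular elements of the first chaos, then $s+n^{-1/4}U_n(s')\to s$ in $L^2$, but the fourth moments tend to $3$.
\item Our proof gives no rate of convergence. We also do not know whether chaos-tightness can be removed from Theorem \ref{t:general}(a) in general, for instance when $N=3$. Remark \ref{r:why4} identifies the step that needs $N=4$.
\item Lemma \ref{l:six} is modeled on the Hardy space inequality $\|u\|_6^6\le2\|P_+(|u|^2u)\|_2^2$, where $P_+$ is the Szeg\H{o} projection. That inequality comes from the Hankel operator identities of G\'erard and Grellier \cite{GG}. Lemma \ref{l:K} is a form of $K$-closedness, as studied for Hardy spaces by Pisier \cite{Pi}.
\end{enumerate}
\end{rem}

\section{Preliminaries}\label{s:prelim}

\subsection{Wigner chaos}
We refer to \cite{NS} for free cumulants $\kappa_n$, and to \cite{BS,KNPS} for Wigner integrals. For centered $Z$ we have $\kappa_4(Z)=\tau[Z^4]-2\tau[Z^2]^2$. We write $\langle x,y\rangle=\tau[xy^*]$ whenever $xy^*\in L^1$.

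Let $H=L^2(\mathbb{R}_+)$. The Wigner integral $I$ is a unitary from $\bigoplus_{n\ge0}H^{\otimes n}$ onto $L^2$. It satisfies $I(f)^*=I(f^*)$, where $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$, and $f$ is called mirror symmetric if $f=f^*$. For $f\in H^{\otimes n}$ and $g\in H^{\otimes n'}$, the contraction $f\con{p}g$ integrates the last $p$ variables of $f$ against the first $p$ variables of $g$, taken in reverse order. The product formula and the Haagerup inequality \cite[Proposition 5.3.3 and Theorem 5.3.4]{BS} state that
\begin{equation}\label{e:prod}
I(f)I(g)=\sum_{p=0}^{n\wedge n'}I(f\con{p}g),\qquad \|I(f)\|_\infty\le(n+1)\|f\|_2 .
\end{equation}
Thus the finite sums of Wigner integrals form a $*$-algebra $\cP\subset\Gamma$, which is dense in $L^p$ for $p<\infty$. We also use the moment formula from \cite{KNPS},
\begin{equation}\label{e:mom}
\tau[I(f_1)\cdots I(f_r)]=\sum_\pi\int_\pi f_1\otimes\cdots\otimes f_r .
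\end{equation}
Here $\pi$ runs over the noncrossing pairings of all the variables that pair no two variables of the same kernel, and $\int_\pi$ identifies paired variables and integrates them out.

\subsection{The Ornstein--Uhlenbeck semigroup}
Let $P_t=\sum_ne^{-nt}J_n$. Embed $\Gamma$ in the semicircular algebra over $H\oplus H$, with conditional expectation $E$ onto $\Gamma$. The rotation of $H\oplus H$ through the angle $\arccos e^{-t}$ induces a trace preserving automorphism $\alpha_t$, and $P_t=E\circ\alpha_t$ on $\Gamma$; see \cite{BKuS}. Hence $(P_t)$ is a strongly continuous semigroup of contractions on $L^p$ for $1\le p<\infty$.

For $x\in L^2$, the chaos expansion of $P_tx$ converges in operator norm when $t>0$, by \eqref{e:prod}. This gives the following density statement, which we use repeatedly. \emph{If $2\le p<\infty$ and $x\in L^p$ has class $j$, then $x$ is an $L^p$ limit of elements of $\cP$ of class $j$, which can be taken selfadjoint if $x$ is.}

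We need the Sobolev embedding that corresponds to the ultracontractivity of $P_t$ \cite{Bi}. Here is a direct proof.

\begin{lm}\label{l:sob}
If $x=x^*\in L^2$ and $\sum_n(n+1)\|J_nx\|_2^2<\infty$, then $x\in L^3$.
\end{lm}

\begin{proof}
Normalize the sum to be $1$. For $\lambda>0$ let $x_\lambda=\sum_{n+1\le\lambda}J_nx$. By \eqref{e:prod} and Cauchy--Schwarz, $\|x_\lambda\|_\infty\le\lambda$. With $y=\operatorname{sgn}(x)(|x|-\lambda)_+$, we get
\[
\tau[y(x-x_\lambda)]\ge\tau[yx]-\lambda\|y\|_1=\|y\|_2^2,
\]
so $\|y\|_2\le\|x-x_\lambda\|_2$. Therefore
\[
\tfrac13\tau[|x|^3]=\int_0^\infty\tau[(|x|-\lambda)_+^2]\,d\lambda\le\int_0^\infty\sum_{n+1>\lambda}\|J_nx\|_2^2\,d\lambda=1.\qedhere
\]
\end{proof}

\subsection{$q$-Wigner chaos}\label{s:qprelim}
This subsection is used only in Section \ref{s:q}. For $|q|<1$, let $I_q$ and $\tau_q$ be the $q$-Wigner integral and the vacuum trace; see \cite{BKuS,KM}. On each fixed $H^{\otimes n}$, the norms $\|f\|_2$, $\|I_q(f)\|_2$ and $\|I_q(f)\|_\infty$ are equivalent \cite{Bo}.

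By \cite{EP}, a product $I_q(f_1)\cdots I_q(f_r)$ is a sum over the partial pairings of the variables that pair no two variables of the same kernel. Each term is a power of $q$ times $I_q$ of the contracted kernel. For a complete pairing $\pi$, the exponent is the number $\mathrm{cr}(\pi)$ of crossings.

For a symmetric matrix $Q=(q_{nn'})$ with entries in $(-1,1)$ and a real vector $(\sigma_n)$, the mixed $Q$-Gaussian variable \cite[Definition 4.2]{KM} has $r$th moment
\begin{equation}\label{e:Q}
\sum_{\pi}\ \sum_{\ell}\ \prod_{B\in\pi}\sigma_{\ell(B)}^2\prod_{\{B,B'\}\text{ crossing}}q_{\ell(B)\ell(B')} .
\end{equation}
Here $\pi$ runs over all pairings of $r$ points, and $\ell$ runs over all labelings of the pairs by indices of $Q$.

\section{Proof for a general modulus}\label{s:general}

In this section $N$ is arbitrary, and all congruences are modulo $N$. We begin with the rotation identity.

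\begin{lm}\label{l:rot}
Let $x_1,\dots,x_4\in L^4$ have classes $\beta_1,\dots,\beta_4$, where $\beta_1+\beta_3\equiv\beta_2+\beta_4\equiv\gamma$. Then for every $j$,
\begin{equation}\label{e:rot}
\tau[\Pi_j(x_1x_2)\,x_3x_4]=\tau[\Pi_{\gamma-j}(x_2x_3)\,x_4x_1].
\end{equation}
In particular, if $a,b\in L^4$ have classes $\alpha,\beta$, then
\begin{equation}\label{e:key}
\|\Pi_j(ab)\|_2^2=\tau[\Pi_{\alpha+\beta-j}(a^*a)\,bb^*].
\end{equation}
\end{lm}

\begin{proof}
Both sides of \eqref{e:rot} are continuous multilinear forms on $L^4$. We may therefore take $x_i=I(f_i)$ of a single order $n_i\equiv\beta_i$. For a pairing $\pi$ in \eqref{e:mom}, let $e_{il}$ be the number of pairs joining $f_i$ to $f_l$.

The pairs joining $f_1$ to $f_2$ are nested, and they use the last $e_{12}$ variables of $f_1$ and the first $e_{12}$ variables of $f_2$. Hence $\tau[I(f_1\con{p}f_2)x_3x_4]$ is the part of the sum \eqref{e:mom} with $e_{12}=p$. Likewise, $\tau[x_1I(f_2\con{p}f_3)x_4]$ is the part with $e_{23}=p$. Put
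\[
r(\pi)=n_1+n_2-2e_{12},\qquad r'(\pi)=n_2+n_3-2e_{23}.
\]
The left side of \eqref{e:rot} is then the sum over those $\pi$ with $r(\pi)\equiv j$, and the right side is the sum over those with $r'(\pi)\equiv\gamma-j$. Since $n_i=\sum_{l\ne i}e_{il}$,
\[
r(\pi)+r'(\pi)=n_1+n_3+2e_{24}=n_2+n_4+2e_{13}.
\]
As $\pi$ is noncrossing, $e_{13}=0$ or $e_{24}=0$. In either case $r(\pi)+r'(\pi)\equiv\gamma$, so the two sums coincide.

For \eqref{e:key}, take $(x_1,x_2,x_3,x_4)=(a,b,b^*,a^*)$ and use that $\Pi_{\alpha+\beta-j}$ is an orthogonal projection.
\end{proof}

\begin{lm}\label{l:k4}
Suppose $N\nmid2m$, and let $Z\in L^4$ be selfadjoint of class $m$. Then
\begin{equation}\label{e:k4}
\kappa_4(Z)=2\,\|\Pi_0(Z^2)-\tau[Z^2]\|_2^2+\sum_{j\not\equiv0,\,2m}\|\Pi_j(Z^2)\|_2^2 .
\end{equation}
\end{lm}

\begin{proof}
Since $m\not\equiv0$, the element $Z$ is centered. By \eqref{e:key}, $\|\Pi_{2m}(Z^2)\|_2=\|\Pi_0(Z^2)\|_2$. The classes $0$ and $2m$ are distinct, so in $\tau[Z^4]=\sum_j\|\Pi_j(Z^2)\|_2^2$ they contribute together
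\[
2\|\Pi_0(Z^2)\|_2^2=2\tau[Z^2]^2+2\|\Pi_0(Z^2)-\tau[Z^2]\|_2^2 .\qedhere
\]
\end{proof}

This proves that conditions (1) and (2) are equivalent whenever $N\nmid2m$. Also, given convergence in distribution, convergence of the fourth moments is equivalent to the uniform integrability in (3). So in Theorems \ref{t:main} and \ref{t:general}(a), it remains to deduce convergence in distribution from (1). We use the following criterion for both.

\begin{prop}\label{p:crit}
Suppose $N\nmid2m$. Let $Z_k\in L^4$ be selfadjoint of class $m$, with $\|Z_k\|_2=1$ and $\kappa_4(Z_k)\to0$. Let $\cD$ be a linear space of $L^4$-bounded sequences that contains the constant sequence $1$ and is stable under every $\Pi_j$. Assume:
\begin{enumerate}
\item[$(\ast)$] for every $(b_k)\in\cD$ and $\varepsilon>0$, there is $(b_k')\in\cD$ with $\sup_k\|Z_kb_k-b_k'\|_2\le\varepsilon$.
\end{enumerate}
Then $Z_k$ converges in distribution to the standard semicircle law.
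\end{prop}

\begin{proof}
For $b\in L^4$ of class $\beta$, define
\[
V_kb=\Pi_{\beta+m}(Z_kb),\qquad W_kb=\Pi_{\beta-m}(Z_kb),
\]
and extend linearly to sums of such elements. Then $\langle V_kb,b'\rangle=\langle b,W_kb'\rangle$. By \eqref{e:key}, for $b$ of class $\beta$ and any $l$,
\[
\|\Pi_{\beta+l}(Z_kb)\|_2^2=\tau[\Pi_{m-l}(Z_k^2)\,bb^*].
\]
By \eqref{e:k4}, $\Pi_{m-l}(Z_k^2)$ tends in $L^2$ to $1$ if $l\equiv m$, and to $0$ if $l\not\equiv\pm m$. Note also that $m\not\equiv-m$, and that $V_k$ sends distinct classes to distinct classes. Hence, for $(b_k)\in\cD$,
\begin{equation}\label{e:VW}
\|V_kb_k\|_2^2-\|b_k\|_2^2\to0,\qquad\|Z_kb_k-V_kb_k-W_kb_k\|_2\to0 .
\end{equation}

Fix a free ultrafilter $\cU$ on $\mathbb{N}$. Let $\cK$ be the closure of the image of $\cD$ in the Hilbert space ultrapower of $L^2$ along $\cU$. It is stable under every $\Pi_j$. By $(\ast)$, the sequences $(V_kb_k)$ and $(W_kb_k)$ therefore define elements of $\cK$ whenever $(b_k)\in\cD$.

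By \eqref{e:VW}, the map $(b_k)\mapsto(V_kb_k)$ extends to an isometry $V$ of $\cK$. Since $(W_kb_k)$ lies in $\cK$, the adjoint relation identifies it with $V^*(b_k)$. Consequently
\begin{equation}\label{e:VV}
(Z_kb_k)=(V+V^*)(b_k)\quad\text{in }\cK,\qquad (b_k)\in\cD .
\end{equation}
Moreover $V^*1=(\Pi_{-m}Z_k)=0$. Thus the vectors $V^n1$, $n\ge0$, are orthonormal and span a reducing subspace on which $V$ is the unilateral shift. It follows that the spectral measure of $V+V^*$ in the vector $1$ is the standard semicircle law.

Let $\operatorname{Im}z>0$ and $\psi=(z-V-V^*)^{-1}1$. Given $\varepsilon>0$, choose $(b_k)\in\cD$ within distance $\varepsilon$ of $\psi$. By \eqref{e:VV},
\[
\lim_\cU\|(z-Z_k)b_k-1\|_2\le(|z|+2)\varepsilon .
\]
Multiplying by $(z-Z_k)^{-1}$ and taking the trace gives
\[
\lim_\cU\big|\tau[(z-Z_k)^{-1}]-\langle\psi,1\rangle\big|\le\varepsilon+\frac{(|z|+2)\varepsilon}{\operatorname{Im}z}.
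\]
Since $\varepsilon$ and $\cU$ are arbitrary, the Cauchy transforms of the $Z_k$ converge to that of the semicircle law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
(a) The inequality follows from Lemma \ref{l:k4}. Assume (1), and normalize so that $\|Z_k\|_2=1$. Let $\cD$ consist of the sequences in $\cP$ that have bounded degree and bounded $L^2$ norm. By \eqref{e:prod}, these are bounded in operator norm. For $(b_k)\in\cD$ and fixed $D$, the sequence $b_k'=(\sum_{n\le D}J_nZ_k)b_k$ belongs to $\cD$, and
\[
\|Z_kb_k-b_k'\|_2\le\Big\|\sum_{n>D}J_nZ_k\Big\|_2\|b_k\|_\infty .
\]
Chaos-tightness gives $(\ast)$, so Proposition \ref{p:crit} applies.

(b) Let $e_1,e_2,\dots$ be real orthonormal vectors in $H$, and put
\begin{equation}\label{e:g}
g_K=K^{-1/2}\sum_{i=1}^Ke_i^{\otimes n}.
\end{equation}
By the free central limit theorem, $I(g_K)$ converges in moments to a standard semicircular element. Integrals built in this way from mutually orthogonal families are free. A product of three such integrals, from three different families, lies in the chaos whose order is the sum of their orders, since all contractions vanish.

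Let $x_i,y_i,z_i$ ($i=0,1,2$) be free standard semicircular elements, and set $X=x_0+y_0+z_0$ and $B_i=x_iy_iz_i+z_iy_ix_i$. By the preceding remarks, every real linear combination of $X,B_0,B_1,B_2$ is a limit in moments of selfadjoint elements with orders in $\{a,b,c,a+b+c\}$. It suffices to find such a combination with $\kappa_4=0$ and $\kappa_6\ne0$, and then to normalize it.

We have $\tau[XB_0]=0$ and $\tau[X^3B_0]=2$, so $\kappa_4(X+tB_0)=8t+O(t^2)$. Fix $t<0$ such that $A=X+tB_0$ has $\kappa_4(A)<0$.

Next, $\kappa_{2p}(B_1)>0$ for all $p\ge1$. Indeed, expand it multilinearly and use the formula for cumulants with products as arguments \cite[Theorem 11.12]{NS}. Each term counts the noncrossing pairings of equal letters that connect all $2p$ monomials. The alternating term $xyz,zyx,\dots,xyz,zyx$ admits such a pairing: join the adjacent letters $z$, and join each $yx$ to the cyclically following $xy$.

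Choose $\lambda>0$ with $\lambda^4\kappa_4(B_1)=-\kappa_4(A)$. For $r\in\{1,2\}$, the element $A+\lambda r^{-1/4}\sum_{i=1}^rB_i$ has fourth cumulant $0$ and sixth cumulant $\kappa_6(A)+\lambda^6r^{-1/2}\kappa_6(B_1)$. The latter is nonzero for at least one value of $r$.
\end{proof}

\section{Proof for the modulus four}\label{s:four}

Throughout this section $N=4$. We call an element \emph{pure} if it has a class. By \eqref{e:prod}, the parity of the order is additive under multiplication. The key lemma concerns sixth moments.

\begin{lm}\label{l:six}
\begin{enumerate}
\item[(i)] If $\xi\in L^6$ has class $\beta$, then
\[
\|\xi\xi^*\xi-\Pi_\beta(\xi\xi^*\xi)\|_2\le\|\Pi_\beta(\xi\xi^*\xi)\|_2 .
\]
Equivalently, $\|\xi\|_6^6\le2\|\Pi_\beta(\xi\xi^*\xi)\|_2^2$.
\item[(ii)] If $a,b\in\cP$ and $c\in L^6$ are pure, then for every $j$,
\[
\|\Pi_j(ab)\,c\|_2\le27\,\|a\|_6\|b\|_6\|c\|_6 .
\]
\end{enumerate}
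\end{lm}

\begin{proof}
By density, we may assume that all the elements lie in $\cP$.

(i) The element $\rho=\xi\xi^*$ contains only even orders. So $\rho=\rho_0+\rho_2$, where $\rho_j=\Pi_j\rho$ is selfadjoint. Applying \eqref{e:key} to $a=\rho_j$ and $b=\xi$ gives, for $j\in\{0,2\}$,
\begin{equation}\label{e:pos}
\|\Pi_\beta(\rho_j\xi)\|_2^2=\tau[\rho_j^3],\qquad\|\Pi_{\beta+2}(\rho_j\xi)\|_2^2=\tau[\rho_j^2\rho_{j+2}] .
\end{equation}
In particular, these four traces are nonnegative. Put
\[
S=\tau[\rho_0^3]+\tau[\rho_2^3],\qquad T=\tau[\rho_0^2\rho_2]+\tau[\rho_2^2\rho_0].
\]
By traciality and the positivity of $\rho$,
\[
\|\rho\xi\|_2^2=\tau[\rho^3]=S+3T,\qquad 0\le\tau[\rho(\rho_0-\rho_2)^2]=S-T .
\]
Using \eqref{e:pos} again,
\[
\|\Pi_{\beta+2}(\rho\xi)\|_2^2\le2\|\Pi_{\beta+2}(\rho_0\xi)\|_2^2+2\|\Pi_{\beta+2}(\rho_2\xi)\|_2^2=2T\le\tfrac12\|\rho\xi\|_2^2 .
\]
Since $\rho\xi$ has components only in the classes $\beta$ and $\beta+2$, this proves (i). We also record that
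\begin{equation}\label{e:diag}
\|\Pi_j(\xi\xi^*)\,\xi\|_2^2=\tau[\rho_j^2\rho]\le S+T\le\|\xi\|_6^6 .
\end{equation}

(ii) We polarize \eqref{e:diag} by means of matrices. Normalize $a,b,c$ in $L^6$. Choose $o_1,\dots,o_4\in\mathbb{Z}/4\mathbb{Z}$ so that their classes are $o_1+o_2$, $o_2+o_3$ and $o_3+o_4$ respectively. On $M_4(\cP)$, with the trace $\mathrm{Tr}\otimes\tau$, define
\[
(\widetilde\Pi_jx)_{uv}=\Pi_{j+o_u+o_v}(x_{uv}).
\]
These are orthogonal projections that sum to the identity and commute with the adjoint. We use them to define classes of matrices. The parity of the class is again additive under multiplication.

Identity \eqref{e:rot} holds for these classes. To see this, expand the trace and apply the scalar identity to the entries $(x_1)_{uv}$, $(x_2)_{vu'}$, $(x_3)_{u'v'}$, $(x_4)_{v'u}$. Both sums of opposite classes equal $\gamma+o_u+o_v+o_{u'}+o_{v'}$. So the index $j+o_u+o_{u'}$ on the left corresponds to $\gamma-j+o_v+o_{v'}$ on the right, as required.

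The proof of \eqref{e:diag} used only these properties, so \eqref{e:diag} holds for matrices. In terms of matrix units $E_{uv}$, take
\[
\xi=E_{12}\otimes a+E_{32}\otimes b^*+E_{34}\otimes c .
\]
This matrix has class $0$, and $\|\xi\|_6\le3$. The $(1,4)$ entry of $\widetilde\Pi_j(\xi\xi^*)\xi$ is $\Pi_{j+o_1+o_3}(ab)\,c$. Its $L^2$ norm is therefore at most $3^3$.
\end{proof}

We now construct a truncation that preserves classes. The minimizer below is at first known only to lie in $L^4$. To apply Lemma \ref{l:six} to it, we first prove that it lies in $L^6$, by a version of the difference quotient method from elliptic regularity.

\begin{lm}\label{l:var}
Let $h\in\cP$ have class $\beta$, and let $\nu>0$. There is $\xi\in L^6$ of class $\beta$, selfadjoint if $h$ is, such that
\begin{equation}\label{e:EL}
h=\xi+\nu w,\qquad\text{where } w=\Pi_\beta(\xi\xi^*\xi).
\end{equation}
Consequently,
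\begin{equation}\label{e:energy}
\|\xi\|_4^4+\nu\|w\|_2^2=\langle h,\xi\xi^*\xi\rangle .
\end{equation}
\end{lm}

\begin{proof}
The elements of class $\beta$ form a closed subspace of the reflexive space $L^4$. On this subspace, the functional
\[
x\mapsto\tfrac12\|x-h\|_2^2+\tfrac\nu4\|x\|_4^4
\]
is continuous, coercive and strictly convex. It has a unique minimizer $\xi$, and uniqueness shows that $\xi$ is selfadjoint if $h$ is. The Euler--Lagrange equation is
\begin{equation}\label{e:weak}
\langle h-\xi,x\rangle=\nu\langle\xi\xi^*\xi,x\rangle\qquad\text{for all $x\in L^4$ of class $\beta$.}
\end{equation}

For $x,y$ in any tracial $L^4$ space, we claim that
\begin{equation}\label{e:mono}
\|xx^*-yy^*\|_2^2\le2\re\langle xx^*x-yy^*y,\,x-y\rangle .
\end{equation}
Let $x_r=y+r(x-y)$, $\rho(r)=x_rx_r^*$ and $\Phi(r)=\tau[\rho(r)^2]$. Since $\rho''\ge0$, we have $\Phi''=2\|\rho'\|_2^2+2\tau[\rho\rho'']\ge2\|\rho'\|_2^2$. Hence $\Phi'(1)-\Phi'(0)\ge2\|\rho(1)-\rho(0)\|_2^2$. This is \eqref{e:mono}, because $\Phi'(r)=4\re\langle x_rx_r^*x_r,x-y\rangle$.

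Apply \eqref{e:mono} with $x=\xi$ and $y=\alpha_t(\xi)$, and write $\rho=\xi\xi^*$. Since $\alpha_t$ is a trace preserving automorphism with $E\circ\alpha_t=P_t$, this gives the first inequality in
\begin{align*}
\langle(1-P_t)\rho,\rho\rangle&\le2\re\langle\xi\xi^*\xi,(1-P_t)\xi\rangle\\
&=\frac2\nu\re\langle h-\xi,(1-P_t)\xi\rangle\le\frac1{2\nu}\langle(1-P_t)h,h\rangle .
\end{align*}
The equality is \eqref{e:weak}. The last inequality is $\langle(1-P_t)(\xi-\frac h2),\xi-\frac h2\rangle\ge0$. Divide by $t$ and let $t\downarrow0$. Fatou's lemma yields
\[
\sum_nn\|J_n\rho\|_2^2\le\frac1{2\nu}\sum_nn\|J_nh\|_2^2<\infty .
\]
By Lemma \ref{l:sob}, $\rho\in L^3$, that is, $\xi\in L^6$. Now $\xi\xi^*\xi\in L^2$, so \eqref{e:weak} gives \eqref{e:EL}. Pairing \eqref{e:EL} with $\xi\xi^*\xi$ gives \eqref{e:energy}.
\end{proof}

The $L^6$ bound in this proof depends on the degree of $h$. It is used only qualitatively. The bounds in the next two lemmas do not depend on the degree.

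\begin{lm}\label{l:K}
Let $Y\in\cP$, $\nu>0$ and $\beta\in\mathbb{Z}/4\mathbb{Z}$. Put
\[
\delta=\|Y-\Pi_\beta Y\|_2,\qquad A=\|Y\|_4^4+2\delta^2/\nu .
\]
Let $\xi,w$ be given by Lemma \ref{l:var} for $h=\Pi_\beta Y$. Then
\[
\|\xi\|_4^4+2\nu\|w\|_2^2\le A,\qquad\|\xi\|_6^6\le A/\nu,\qquad\|Y-\xi\|_2^2\le\delta^2+\nu A/2 .
\]
\end{lm}

\begin{proof}
Since $Y-h$ is orthogonal to $w$, \eqref{e:energy} and Lemma \ref{l:six}(i) give
\begin{align*}
\|\xi\|_4^4+\nu\|w\|_2^2&=\langle Y,\xi\xi^*\xi\rangle-\langle Y-h,\xi\xi^*\xi-w\rangle\\
&\le\|Y\|_4\|\xi\|_4^3+\delta\|w\|_2\\
&\le\frac14\|Y\|_4^4+\frac34\|\xi\|_4^4+\frac\nu2\|w\|_2^2+\frac{\delta^2}{2\nu}.
\end{align*}
This is the first estimate. The other two follow from $\|\xi\|_6^6\le2\|w\|_2^2$ and $\|Y-\xi\|_2^2=\delta^2+\nu^2\|w\|_2^2$.
\end{proof}

\begin{lm}\label{l:prod}
For every $\varepsilon>0$ there is $R<\infty$ with the following property. If $a,b$ are pure elements of the unit ball of $L^6$ and $j\in\mathbb{Z}/4\mathbb{Z}$, then there is $\xi$ of class $j$ with $\|\xi\|_6\le R$ and $\|\Pi_j(ab)-\xi\|_2\le\varepsilon$.
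\end{lm}

\begin{proof}
By density, and after halving $\varepsilon$, we may assume $a,b\in\cP$. Apply Lemma \ref{l:var} to $h=\Pi_j(ab)$. By \eqref{e:energy} and Lemma \ref{l:six}(ii) with $c=\xi^*$,
\begin{align*}
\|\xi\|_4^4+\nu\|w\|_2^2=\tau[h\xi^*\,\xi\xi^*]&\le\|h\xi^*\|_2\|\xi\|_4^2\\
&\le27\|\xi\|_6\|\xi\|_4^2\le\|\xi\|_4^4+200\|\xi\|_6^2 .
\end{align*}
With Lemma \ref{l:six}(i), this gives $\nu\|\xi\|_6^6\le400\|\xi\|_6^2$. Hence
\[
\|\xi\|_6\le(400/\nu)^{1/4},\qquad\|h-\xi\|_2=\nu\|w\|_2\le\nu\|\xi\|_6^3\le400^{3/4}\nu^{1/4}.
\]
It remains to choose $\nu$ small in terms of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
As observed after Lemma \ref{l:k4}, it suffices to deduce convergence in distribution from (1). Perturbations tending to $0$ in $L^2$ do not affect limits in distribution. By density we may therefore assume that $Z_k\in\cP$, $\|Z_k\|_2=1$ and $\|Z_k\|_4^4\le3$.

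Let $\cD$ be the space of sequences $(b_k)$ with $\sup_{k,j}\|\Pi_jb_k\|_6<\infty$. We verify hypothesis $(\ast)$ of Proposition \ref{p:crit}. By linearity, it is enough to consider pure $b_k$ with $\|b_k\|_6\le1$.

For $\nu>0$, Lemma \ref{l:K} with $Y=Z_k$ and $\delta=0$ provides $\xi_k$ of class $m$ with
\[
\|\xi_k\|_4^4\le3,\qquad\|\xi_k\|_6^6\le3/\nu,\qquad\|Z_k-\xi_k\|_2^2\le3\nu/2 .
\]
By H\"older's inequality,
\[
\|(Z_k-\xi_k)b_k\|_2\le\|Z_k-\xi_k\|_3\le\|Z_k-\xi_k\|_2^{1/3}\|Z_k-\xi_k\|_4^{2/3}\le C\nu^{1/6}
\]
for an absolute constant $C$. Given $\varepsilon>0$, fix $\nu$ so that this is at most $\varepsilon/2$.

The sequence $(\xi_k)$ is now bounded in $L^6$. By Lemma \ref{l:prod}, each of the four sequences $\Pi_j(\xi_kb_k)$ is uniformly within $\varepsilon/8$, in $L^2$, of an $L^6$-bounded sequence of class $j$. The sum $(b_k')$ of these four sequences belongs to $\cD$, and $\|Z_kb_k-b_k'\|_2\le\varepsilon$ for all $k$. Thus $(\ast)$ holds, and the theorem follows.
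\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stable}]
Both sides of \eqref{e:13} are continuous on $L^4$, so let $Z\in\cP$. Write $M=\tau[Z^4]$ and $\delta=\|Z-\Pi_mZ\|_2$. The case $\delta=0$ follows from Lemma \ref{l:k4}, and $M\ge1$ always. So we may assume $0<\delta<1/13$ and $M\le2$.

Apply Lemma \ref{l:K} with $\nu=\delta/3$, so that $A=M+6\delta$. By \eqref{e:EL},
\[
\|\xi\|_2^2=\|\Pi_mZ\|_2^2-2\nu\|\xi\|_4^4-\nu^2\|w\|_2^2\ge1-\delta^2-2\nu A .
\]
Since $\xi$ is selfadjoint of class $m$, Lemma \ref{l:k4} gives
\[
A\ge\|\xi\|_4^4\ge2\|\xi\|_2^4\ge4\|\xi\|_2^2-2\ge2-4\delta^2-8\nu A .
\]
As $A\le2+6\delta$, we conclude that $M\ge2-\frac{34}3\delta-20\delta^2\ge2-13\delta$.

For the second assertion, we may again take $Z_k\in\cP$. Let $\delta_k=\|Z_k-\Pi_mZ_k\|_2$, and apply Lemma \ref{l:K} with $\nu_k=\delta_k+1/k$. We obtain selfadjoint $\xi_k$ of class $m$ with $\|Z_k-\xi_k\|_2\to0$ and $\limsup_k\tau[\xi_k^4]\le2$. By Lemma \ref{l:k4}, $\tau[\xi_k^4]\to2$. Theorem \ref{t:main} shows that $\xi_k$ converges in distribution to the semicircle law, and hence so does $Z_k$. Together with (1), this gives (3).
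\end{proof}

\begin{proof}[Proof of Corollary \ref{c:laws}]
We may assume $\int x^4\,d\mu<\infty$. Let $Z_k$ be an approximating sequence, of class $m$. Put $Y_k=\max(-R_k,\min(Z_k,R_k))$, where $R_k\to\infty$ so slowly that $\tau[Y_k^4]\to\int x^4\,d\mu$. Wasserstein convergence makes $x^2$ uniformly integrable, so $\|Y_k-Z_k\|_2\to0$. In particular, $\|Y_k-\Pi_mY_k\|_2\to0$. Both claims now follow by applying Theorem \ref{t:stable} to $Y_k/\|Y_k\|_2$.
\end{proof}

The next example shows that Theorem \ref{t:main} cannot be reduced to Theorem \ref{t:KNPS} one order at a time.

\begin{ex}\label{e:contr}
Let $g=g_K$ be the kernel \eqref{e:g} of order $4$. Let $e$ be a real unit vector orthogonal to all the $e_i$, and set
\[
s=I(e),\qquad u_K=\exp(iI(g)),\qquad Z_K=u_Ksu_K^* .
\]
Each $Z_K$ is standard semicircular. Since $\|g\con{p}g\|_2=K^{-1/2}$ for $0<p<4$, formula \eqref{e:prod} and induction give $\|U_j(I(g))-I(g^{\otimes j})\|_\infty\to0$ for each $j$. Expand $e^{ix}=\sum_jc_jU_j(x)$ in $L^2$ of the semicircle law. Approximating $e^{ix}$ by polynomials uniformly on $[-5,5]$, we find that
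\[
\Big\|Z_K-\sum_{j,l\ge0}c_j\overline{c_l}\,I(g^{\otimes j}\otimes e\otimes g^{\otimes l})\Big\|_2\to0 .
\]
The sum has class $1$. As in the proof of Theorem \ref{t:stable}, there are selfadjoint $\xi_K$ of class $1$ with $\|\xi_K-Z_K\|_2\to0$ and $\tau[\xi_K^4]\to2$.

Thus $(\xi_K)$ satisfies all the conditions of Theorem \ref{t:main}. Its kernel of order $5$ is $f_K=c_1\overline{c_0}\,g\otimes e+c_0\overline{c_1}\,e\otimes g+o(1)$, and
\[
f_K\con{4}f_K\to|c_0c_1|^2\,e\otimes e .
\]
This limit is nonzero, since $c_0=\tau[\cos s]\in[\frac12,1)$ and $c_1=i\tau[s\sin s]\ne0$.

The example also shows that the multivariate theorem of \cite{NPS} does not extend to this class. By freeness, $\tau[s\xi_K]\to c_0^2$ and $\tau[s^2\xi_K^2]\to1+c_0^2$. A semicircular family with this covariance would give $1+c_0^4$.
\end{ex}

\begin{rem}\label{r:why4}
The modulus $4$ enters only through Lemma \ref{l:six}. There $\xi\xi^*$ has just two class components, so every term of $\tau[(\xi\xi^*)^3]$ has a repeated factor and is nonnegative by \eqref{e:key}. For $N=3$ the term $\tau[\rho_0\rho_1\rho_2]$ appears, and Lemma \ref{l:rot} gives no sign for it.
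\end{rem}

\section{Proof for $q$-Wigner chaos}\label{s:q}

Fix $0<|q|<1$. Let $s_1,s_2$ be the $q$-Gaussian elements associated with two real orthonormal vectors, and let $c=(s_1+is_2)/\sqrt2$. In a larger tracial algebra, whose trace we denote by $\tau$, let $x$ be a standard semicircular element free from $\{s_1,s_2\}$. We first show that certain elements built from $x$ and $c$ are limits of $q$-chaos expansions with orders $1$ mod $4$.

\begin{lm}\label{l:qapprox}
Let $u,v$ be bounded Borel functions of $x$, and let
\[
Z=(ucv+v^*c^*u^*)/\sqrt2 .
\]
There are multiples $L_k\to\infty$ of $4$, and selfadjoint finite sums $Z_k$ of $q$-Wigner integrals of orders $1$ mod $L_k$, such that $Z_k\to Z$ in moments. The variance of the first order component of $Z_k$ tends to $|\tau[u]\tau[v]|^2$.
\end{lm}

\begin{proof}
Take real orthonormal vectors $e_i$, orthogonal to the kernels of $s_1,s_2$. For a multiple $L$ of $4$, put
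\[
x_{K,L}=I_q(g),\qquad g=(K[L]_q!)^{-1/2}\sum_{i=1}^Ke_i^{\otimes L},\qquad [L]_q!=\sum_{\sigma\in S_L}q^{\mathrm{inv}(\sigma)} .
\]
Expand a word in $x_{K,L},s_1,s_2$ by the product formula of Section \ref{s:qprelim}. In a nonzero term, copies of $g$ are paired only with copies of $g$. Group these copies into connected components.

An isolated copy has bounded norm. A component of $r\ge2$ copies with an unpaired variable is a constant times $K^{-r/2}\sum_ie_i^{\otimes l}$ for some $l\ge1$, so it has norm $O(K^{(1-r)/2})$. A component of $r\ge2$ copies with no unpaired variable is a scalar of size $O(K^{1-r/2})$. Hence, as $K\to\infty$, a term survives only if each copy of $g$ is either untouched or completely paired with one other copy. This has two consequences.

First, in the trace of the word, the copies of $g$ are joined in twos by bundles of $L$ pairs. The sum over the matchings within a bundle cancels the normalization $[L]_q!$. A crossing of two bundles has weight $q^{L^2}$, and a crossing of a bundle with a single pair has weight $q^L$. Letting $K\to\infty$ and then $L\to\infty$, we retain only the pairings in which the bundles cross nothing. This says that $(x_{K,L},s_1,s_2)\to(x,s_1,s_2)$ in moments.

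Second, let $p,p'$ be polynomials and fix $L$. The components of $p(x_{K,L})\,c\,p'(x_{K,L})$ whose orders are not $1$ mod $L$ tend to $0$ as $K\to\infty$. Their orders are bounded, so they tend to $0$ in operator norm and can be deleted. The component of order $1$ is a multiple of $c$.

The functions $u,v$ are limits of polynomials in $x$, simultaneously in every $L^p$ with $p<\infty$. A diagonal argument therefore gives $Z_k$ with the stated orders, such that $(Z_k,s_1,s_2)\to(Z,s_1,s_2)$ in moments. The first order component of $Z_k$ lies in the span of $s_1,s_2$, so its variance tends to $\tau[Zs_1]^2+\tau[Zs_2]^2$. By freeness $\tau[ucvs_j]=\tau[u]\tau[v]\tau[cs_j]$, and the limit equals $|\tau[u]\tau[v]|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:q}]
Apply Lemma \ref{l:qapprox} to the unitaries $u=e^{i\varphi\operatorname{sgn}(x)}$ and $v=e^{i\psi\operatorname{sgn}(x)}$. Put
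\[
t=\cos^2\varphi\,\cos^2\psi,\qquad\gamma=\tau[vu]=\cos(\varphi+\psi).
\]

We compute the moments of $Z$. With $w=vu$, we have $vZv^*=(wc+c^*w^*)/\sqrt2$. Expand its $n$th power, marking each factor $wc$ with $+$ and each factor $c^*w^*$ with $-$. By \cite[Theorem 14.4]{NS}, the trace of each word is a sum over noncrossing partitions $\pi$. The summand is the free cumulant $\kappa_\pi$ of the letters $c,c^*$, times the traces of the intervening unitaries along the Kreweras complement of $\pi$.

The free cumulants of $c,c^*$ are sums of $q^{\mathrm{cr}}$ over the pairings that join opposite signs and have a connected crossing graph. This follows by grouping pairings according to their noncrossing closure, as in \cite{Le}. In particular, the odd moments of $Z$ vanish.

Suppose a block of $\pi$ consists of two cyclically adjacent points. Then its unitaries cancel, and its two possible sign choices cancel the factor $(1/\sqrt2)^2$. Such a block can therefore be deleted. Writing $a_n$ for the contribution of the one-block partition of $n$ points, we obtain
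\[
\tau[Z^2]=1,\qquad\tau[Z^4]=2+a_4,\qquad\tau[Z^6]=5+6a_4+a_6 .
\]

For the one-block partition, two cyclically adjacent equal signs contribute $\tau[w]=\tau[w^*]=\gamma$, and two opposite signs contribute $1$. So each connected pairing contributes $q^{\mathrm{cr}}$ times the average of $\gamma^d$ over its admissible signs, where $d$ is the number of equal cyclic neighbors. There are three cases.
\begin{itemize}
\item For $\{13,24\}$, we always have $d=2$.
\item For $\{14,26,35\}$ and its two rotations, $d$ is $2$ or $4$ with equal probability.
\item For $\{14,25,36\}$, $d=0$ with probability $\frac14$, and $d=4$ otherwise.
\end{itemize}
Hence
\[
a_4=q\gamma^2,\qquad a_6=\tfrac32q^2(\gamma^2+\gamma^4)+\tfrac14q^3(1+3\gamma^4).
\]

Now consider $Z_k^\sharp$. In \eqref{e:Q}, a crossing that involves a label other than $1$ has weight at most $|q|^{L_k}$ in absolute value. So each moment of $Z_k^\sharp$ converges to $\sum_\pi q^{\mathrm{cr}(\pi)}t^{b(\pi)}$, where $b(\pi)$ counts the pairs of $\pi$ that cross some other pair. These are the moments of the bounded element $G=\sqrt t\,s_1+\sqrt{1-t}\,x$. In particular,
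\[
\tau[G^4]=2+qt^2,\qquad\tau[G^6]=5+6qt^2+(3q^2+q^3)t^3 .
\]

If $|\gamma|=t$, then the fourth moments of $Z$ and $G$ agree, and
\begin{equation}\label{e:sixth}
\tau[Z^6]-\tau[G^6]=\tfrac14q^2(1-t)^2\big[6t^2+q(1+2t+3t^2)\big].
\end{equation}
Take $\varphi=\pi/4$. The function $t-|\gamma|=\frac12\cos^2\psi-|\cos(\frac\pi4+\psi)|$ is negative at $\psi=0$ and $\psi=\pi/2$, and positive at $\psi=\pi/4$. It therefore has two zeros in $(0,\pi/2)$, which give two different values of $t\in(0,\frac12)$. Since $6t^2/(1+2t+3t^2)$ is strictly increasing for $t>0$, the difference \eqref{e:sixth} is nonzero for at least one of them. Finally, $t<1$ and $L_k\to\infty$ imply that the degrees of the $Z_k$ tend to infinity.
\end{proof}

\end{document}
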